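# Isolated Solutions in Not-All-Equal $k$-Satisfiability

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution of a formula is *isolated* if flipping any single variable destroys it. A $k$-CNF on $n$ variables has at most $2^{n-n/k}$ isolated solutions, and this is tight when $k\mid n$. We ask whether the not-all-equal (NAE) predicate lowers this maximum. The answer depends on the parity of $k$:

- An NAE-$3$-SAT instance has at most $6^{n/4}<1.566^n$ isolated solutions, against $2^{2n/3}>1.587^n$ for $3$-SAT. The bound is attained when $4\mid n$, and we determine the extremal solution sets.
- For every odd $k\ge3$, an NAE-$k$-SAT instance has at most $2^{n-n/k-10^{-6}n/k^3}$ isolated solutions. The gain in the exponent cannot exceed $O(n/k^2)$.
- For even $k$ there is no gain.

So, measured by isolated solutions, NAE-$k$-SAT is exponentially more restricted than $k$-SAT exactly when $k$ is odd. The optimal exponent for odd $k\ge5$ remains open.

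## 1 Introduction

Liu [Liu18] asks whether NAE-$k$-SAT is easier than $k$-SAT. As evidence he gives a deterministic algorithm that was faster than the best deterministic $k$-SAT algorithm, with bounds $1.326^n$ against $1.328^n$ for $k=3$. He attributes the gain to a smaller search space and calls it the *blessing of NAE*. Hansen et al. [HKZZ19] obtain a similar gain for randomized algorithms.

These results compare upper bounds, so they do not separate the two problems. Moreover, a recent preprint solves $3$-SAT in time $2^{o(n)}$ [Cla26], which leaves no exponential base to compare.

In this paper we look for the blessing in the solution sets themselves: *how many isolated solutions can an NAE-$k$-SAT instance have?* For $k$-SAT the answer is the Satisfiability Coding Lemma of Paturi, Pudlák and Zane [PPZ99], which underlies both their algorithm and the tight depth-three lower bound for parity. For instances without negations, we are counting the proper $2$-colorings of a hypergraph in which no single vertex can be recolored.

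Let $\sigma_k$ be the largest number such that every NAE-$k$-SAT instance on $n$ variables has at most $2^{(1-\sigma_k)n}$ isolated solutions. Our results are collected in Fig. 1.

**Figure 1.** The savings $\sigma_k$, and the corresponding savings for $k$-SAT.

| $k$ | Lower bound on $\sigma_k$ | Upper bound on $\sigma_k$ | $k$-SAT [PPZ99] |
|---|---|---|---|
| $3$ | $1-\frac14\log 6=0.3537\ldots$ | $1-\frac14\log 6$ | $1/3$ |
| even | $1/k$ | $1/k$ | $1/k$ |
| odd | $1/k+10^{-6}/k^3$ | $1/(k-1)$ | $1/k$ |
| $2^r-1$ | $1/k+10^{-6}/k^3$ | $1/k+0.45/k^2$ | $1/k$ |

The coding lemma reveals the variables in random order and saves one bit whenever a variable is forced. For $k=3$ we also collect the bias of the variables that are not forced. An induction lets us assume that no pattern on a set of variables is too likely. Under this assumption we prove a sharp inequality for each variable separately.

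For larger odd $k$ we use a stability argument. If the coding lemma is nearly tight, then the instance looks locally like parity constraints on blocks of $k$ variables. Complementing an odd block changes its parity, so an NAE instance cannot look like this everywhere. Edge expansion in the cube measures the failure.

The bound for $k=3$ has two consequences. For $4\mid n$, the number of NAE-$3$-SAT instances needed to write parity as a disjunction is $(8/3)^{n/4}$ up to a factor $O(n)$. Also, assuming a subexponential algorithm for $3$-SAT, listing the isolated solutions is exponentially faster in the worst case for NAE-$3$-SAT than for $3$-SAT.

Notation is fixed in §2. In §3 we review earlier bounds, see how far they carry over to NAE, and give the constructions. The result for $k=3$ is Theorem 3 in §4, and the result for odd $k$ is Theorem 4 in §5. The two consequences are proved in Appendix A.

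## 2 Notations

A *clause* is a set of literals on distinct variables. A *$k$-instance*, for $k\ge2$, is a set of clauses with at most $k$ literals each. A *solution* of a $k$-instance is an assignment under which every clause has a true literal and a false literal. When clauses are meant as ordinary disjunctions we speak of a *$k$-CNF*. The *conjugate* of a clause is obtained by negating all its literals, and it expresses the same NAE constraint.

For an assignment $x$, we write $\bar x$ for its complement, $x_T$ for its restriction to $T$, and $x^i$ for $x$ with variable $i$ flipped. Variable $i$ is *critical* in a solution $x$ if $x^i$ is not a solution. Thus $x$ is isolated if all variables are critical. We write $\mathrm{iso}(F)$ for the number of isolated solutions of $F$.

A *$p$-random* subset contains each element independently with probability $p$. Logarithms are base two, $H$ is Shannon entropy, and $h$ is the binary entropy function. We write $\mathbb E[G;\mathcal E]$ for $\mathbb E[G\,\mathbf 1_{\mathcal E}]$. We use Pinsker's inequality in the form
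$$1-h(r)\ge\kappa(1-2r)^2,\qquad \kappa=\frac1{2\ln2}=0.7213\ldots\tag{1}$$

## 3 Related Work and Generalizations

### 3.1 The Coding Lemma

**Theorem 1 ([PPZ99]).** *A $k$-CNF on $n$ variables has at most $2^{n-n/k}$ isolated satisfying assignments.*

Adding all conjugates turns a $k$-instance into an equivalent $k$-CNF, so $\sigma_k\ge1/k$. Entropy versions of Theorem 1 appear in [MW19, ST18]. We use the chain rule in random order, as in [Rad97]. For a random vector $X\in\{0,1\}^V$ and any discrete random variable $\Xi$,
$$H(X\mid\Xi)=\sum_{i\in V}\int_0^1\mathbb E_R\,H(X_i\mid X_R,\Xi)\,dp,\tag{2}$$
where $R$ is a $p$-random subset of $V\setminus\{i\}$. To see this, order the variables by independent uniform times in $[0,1]$ and condition on the time $p$ of $i$.

Three sources of extra savings used below come from work on algorithms: chaining critical clauses [PPSZ05], variables with several critical clauses [Her14], and biased guessing [HKZZ19].

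### 3.2 Solutions of Minimum Weight

**Theorem 2 ([GPST25, GKP+26]).** *Let $n$ be even. A $3$-CNF with no satisfying assignment of weight below $n/2$ has at most $6^{n/4}$ satisfying assignments of weight $n/2$.*

This is the closest earlier result. It was proved for NAE-satisfying assignments in [GPST25], together with an enumeration algorithm, and in general in [GKP+26]. Its extremal example, a disjoint union of complete $3$-uniform hypergraphs on four vertices, is also ours.

Theorem 2 does not bound the number of isolated solutions, whose weights are unrestricted. In the other direction, its hypothesis forces every NAE-satisfying assignment to have weight exactly $n/2$, and hence to be isolated. So Theorem 3 contains the NAE case of Theorem 2.

### 3.3 Parity Blocks and Hamming Blocks

Theorem 1 is attained by parity constraints on disjoint blocks of $k$ variables. These are NAE constraints only when $k$ is even. For $k=2^r-1$, Hamming codes provide a substitute.

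**Lemma 3.1.** *If $k$ is even then $\sigma_k=1/k$. If $k\ge3$ is odd then $\sigma_k\le1/(k-1)$. If $k=2^r-1\ge3$ then*
$$\sigma_k\le\frac{1+\log(1+1/k)}{k+1}<\frac1k+\frac{0.45}{k^2}.$$

*Proof.* An NAE clause forbids two complementary patterns on its variables. For even $k$, the odd-weight patterns on $k$ variables form a set closed under complement. Forbidding them leaves $2^{k-1}$ isolated solutions. For odd $k$, do the same on $k-1$ variables.

For $k=2^r-1$, let $D$ be the extended Hamming code of length $k+1$. It consists of $2^k/(k+1)$ words of even weight and is closed under complement. Every word of odd weight has a neighbor in $D$.

Forbid the restriction of each word of $D$ to each set of $k$ coordinates. This excludes exactly $D$ and the odd-weight words. It leaves $2^kk/(k+1)$ solutions on $k+1$ variables, all isolated. The last inequality follows from $\log(1+1/k)<1.45/k$. ∎

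Disjoint copies give arbitrarily large examples. For $k=3$ we have $D=\{0000,1111\}$, and the solutions are the six words of weight two.

## 4 Isolated Solutions of NAE-$3$-SAT

Put $\beta=6^{1/4}$ and
$$\sigma=1-\log\beta=\frac13+\frac{1-h(1/3)}4<\frac13+0.0205 .$$

Fixing a variable takes us out of the class of NAE instances, which is Liu's *curse of NAE*. To run an induction we therefore keep one reference variable.

**Definition 4.1.** A *pointed instance* is a $3$-instance on $V\cup\{z\}$, where $|V|=n$ and $z\notin V$. Its set $S$ consists of the solutions in which every variable of $V$ is critical. The instance is *spread* if $S\ne\emptyset$ and a uniformly random $X\in S$ satisfies
$$\Pr[X_T\in\{w,\bar w\}]\le2\beta^{-|T|}\tag{3}$$
for all $T\subseteq V\cup\{z\}$ with $|T|\ge2$ and all $w\in\{0,1\}^T$.

In §4.1 and §4.2 we fix a spread instance and a variable $i\in V$. Let $R$ be a $p$-random subset of $(V\cup\{z\})\setminus\{i\}$, and define
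$$J_i=\int_0^1\mathbb E_R\,[1-H(X_i\mid X_R)]\,dp .$$
We will show that $J_i\ge\sigma$.

### 4.1 The Link of a Variable

Since $2\beta^{-2}<0.8165$, no two variables have a constant XOR on $S$. So every clause has three literals. Two clauses on the same three variables must be equal or conjugate, since otherwise together they fix the XOR of some pair. We keep one clause from each conjugate pair.

Conjugating if necessary, write each clause containing variable $i$ as $\{\bar x_i,a,b\}$. The *link* $L$ is the graph that has, for each such clause, an edge $ab$ joining the variables of the literals $a$ and $b$. Its vertices are the ends of these edges. By the previous paragraph, $L$ is a simple graph.

For a literal $a$, put $Y_a=+1$ if its value under $X$ equals $X_i$, and $Y_a=-1$ otherwise. As $S$ is closed under complement, $X_i$ is uniform and independent of $Y$. No edge $ab$ can have $Y_a=Y_b=-1$. Call the edge *critical* if $Y_a=Y_b=+1$, and *split* if $Y_a\ne Y_b$. Since variable $i$ is critical, there is always a critical edge. From (3) we get:

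- **(a)** Any prescribed values of $Y$ on $t\ge1$ vertices of $L$ occur with probability at most $2\beta^{-t-1}$.
- **(b)** Each edge is split with probability at most $2\beta^{-2}$, so it is critical with probability more than $0.1835$.

Say that $i$ is *forced* if $R$ contains both ends of a critical edge. This event is determined by $(R,X_R)$, and when it occurs $X_R$ determines $X_i$. Hence $J_i\ge\mathbb E f(Y)$, where
$$f(Y)=\int_0^1\Pr\nolimits_R[\text{forced}\mid Y]\,dp .$$

By inclusion–exclusion:

- One critical edge gives $f\ge1/3$.
- Two critical edges give $f\ge5/12$, and $f\ge7/15$ if they are disjoint.
- Three critical edges on a common cycle give $f\ge1/2$. The values are $1/2$ for a triangle or a path, $31/60$ for a two-edge path and a disjoint edge, and $19/35$ for three disjoint edges.

### 4.2 The Information at One Variable

Call a cycle of $L$ *frustrated* if no assignment splits all its edges. Splitting an edge prescribes the XOR of its ends. Therefore a frustrated cycle always has an odd number of critical edges, and any other cycle always has an even number.

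**Lemma 4.2.** *If $L$ has a frustrated cycle of length $\ell\ge4$, then $J_i>\sigma$.*

*Proof.* If a given edge is the only critical edge of the cycle, then $Y$ is determined on the whole cycle. By (a), the cycle has exactly one critical edge with probability at most $2\ell\beta^{-\ell-1}\le8\beta^{-5}<0.852$. Otherwise it has at least three. So $J_i\ge1/3+0.148/6>1/3+0.024$. ∎

**Lemma 4.3.** *If $L$ has a frustrated triangle with vertex set $T$, then $J_i\ge\sigma$. If equality holds, put $Q_i=T\cup\{i\}$. Then $X_{Q_i}$ is uniform on the six words of weight two, after negating some coordinates, and $X_i$ is independent of $X_v$ for each $v\notin Q_i$.*

*Proof.* The triangle $ab,bc,ca$ is frustrated, and negating one occurrence of a literal changes whether a cycle is frustrated. So, up to renaming, the only other frustrated triangle is $ab,\bar bc,\bar ca$. There $Y_a=-1$ would imply $Y_b=+1$, then $Y_c=+1$, then $Y_a=+1$. So $Y_a$ would be constant, contradicting (a).

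The triangle is therefore $ab,bc,ca$. The events $Y_a=-1$, $Y_b=-1$ and $Y_c=-1$ are disjoint. Let $u_1,u_2,u_3$ be their probabilities. We bound $1-H(X_i\mid X_R)$ from below by $1-H(X_i\mid X_{R\cap T})$, and weight each value of $R\cap T$ by the integral of its probability.

- The set $T$ has weight $1/4$ and contributes $1$.
- Each pair has weight $1/12$. The three contributions sum to at least $1$, because some edge of the triangle is always critical.
- Each singleton has weight $1/12$ and contributes $1-h(u_j)$.

Since $u_1+u_2+u_3\le1$, and $h$ is concave and increasing on $[0,1/3]$,
$$J_i\ge\frac13+\frac1{12}\sum_{j=1}^3(1-h(u_j))\ge\frac13+\frac{1-h(1/3)}4=\sigma .$$

Equality requires $u_1=u_2=u_3=1/3$. Then exactly two of $\bar x_i,a,b,c$ are true, and the six possibilities are equally likely. Equality also requires $H(X_i\mid X_R)=H(X_i\mid X_{R\cap T})$ for every $R$. Taking $R=\{v\}$ gives the independence. ∎

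**Lemma 4.4.** *If $L$ has no frustrated cycle, then $J_i>\sigma$.*

*Proof.* Let $L$ have $c$ components and $d+c$ vertices. Let $s$ of the components be single edges, so that $c\le(d+s)/2$. Let $M$ be the indicator that at least two edges are critical.

If $M=0$, the unique critical edge lies on no cycle, and there are at most $d$ such edges. Given this edge, $Y$ is determined on its component, and determined up to sign on every other component. By (a),
$$\Pr[M=0]\le d\,2^{c-1}\cdot2\beta^{-d-c-1}\le\Big(\frac2\beta\Big)^{s/2}\cdot\frac d\beta\Big(\frac2{\beta^3}\Big)^{d/2}\le\Big(\frac2\beta\Big)^{s/2}\Big(\frac2{\beta^3}\Big)^{1/2}.\tag{4}$$
The last step holds because the maximum over integers $d$ is at $d=3$, and $\beta^4=6$. For $s=0$ the bound is below $0.723$. So $J_i\ge1/3+0.277/12>1/3+0.023$, and we are done.

For $s\ge1$ we also use the bias of $X_i$ when it is not forced. Choose $\min(s,2)$ single-edge components as *test edges*. Let
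$$G=\tfrac14\sum Y_a,$$
where the sum is over the test edges with exactly one end in $R$, and $a$ is the literal at that end.

The quantity $g=(-1)^{X_i}G$ is a function of $(R,X_R)$. With $\mu=\mathbb E[(-1)^{X_i}\mid R,X_R]$ we have
$$\mu^2\ge2\mu g-g^2=\mathbb E[2G-G^2\mid R,X_R].$$
So (1) gives $J_i\ge\mathbb E\,\Psi(Y)$, where for fixed $Y$
$$\Psi(Y)=\int_0^1\Big(\Pr\nolimits_R[\text{forced}]+\kappa\,\mathbb E_R[2G-G^2;\text{not forced}]\Big)dp .$$
Since $\kappa(2G-G^2)\le1$, ignoring some critical edges in the event "forced" can only decrease $\Psi$.

A test edge has exactly one end in $R$ with probability $2p(1-p)$, independently of all other edges. It then adds $1/4$ to $G$ if it is critical, and $\pm1/4$ with equal probability if it is split. We have
$$\int_0^12p(1-p)\,dp=\frac13,\qquad\int_0^12p(1-p)(1-p^2)\,dp=\frac7{30},\qquad\int_0^14p^2(1-p)^2\,dp=\frac2{15}.$$

Let $N$ be the number of critical test edges. These integrals give the table below. Its last three columns are the integrals of $\Pr[\text{forced}]$, of $480\,\mathbb E[2G;\text{not forced}]$ and of $480\,\mathbb E[G^2;\text{not forced}]$.

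| Case | Critical edges kept | Forced | Linear term | Quadratic term |
|---|---|---|---|---|
| $s=1,\ N=0$ | all | $\ge1/3+M/12$ | $0$ | $\le7$ |
| $s=1,\ N=1,\ M=0$ | the test edge | $1/3$ | $80$ | $10$ |
| $s=1,\ N=1,\ M=1$ | the test edge and one more | $7/15$ | $56$ | $7$ |
| $s\ge2,\ N=0$ | any one | $1/3$ | $0$ | $14$ |
| $s\ge2,\ N=1$ | the critical test edge | $1/3$ | $80$ | $17$ |
| $s\ge2,\ N=2$ | both test edges | $7/15$ | $112$ | $22$ |

For $s=1$, the first three rows give
$$\Psi\ge\frac13+\frac M{12}+\frac{\kappa(77N-7)}{480}.$$
Here $\mathbb EM>0.1835$ by (4), and $\mathbb EN>0.1835$ by (b). So $J_i>1/3+0.025$.

For $s\ge2$, the last three rows give
$$\Psi\ge\frac13+\frac{\kappa(77N-14)}{480}.$$
Here $\mathbb EN>0.367$ by (b). So $J_i>1/3+0.0214$. ∎

### 4.3 The Induction

**Theorem 3 (Result on NAE-$3$-SAT).** *Every pointed instance has $|S|\le2\cdot6^{n/4}$. Every $3$-instance $F$ on $n$ variables has*
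$$\mathrm{iso}(F)\le6^{n/4}.$$
*Equality holds for $F$ if and only if, after negating some variables, the variables can be partitioned into quadruples so that the isolated solutions are exactly the assignments of weight two on every quadruple. Such instances exist whenever $4\mid n$.*

*Proof.* We prove the first claim by induction on $n$. It is trivial for $n=0$. Let $n\ge1$, suppose that $|S|\ge2\beta^n$, and let $X$ be uniform on $S$.

Take a nonempty $B\subseteq V$ and $w\in\{0,1\}^B$, and substitute the literal $x_z\oplus w_v$ for each $v\in B$. Merge repeated literals and delete the clauses that contain opposite literals. The result is a pointed instance on $(V\setminus B)\cup\{z\}$. The members of $S$ that obey the substitution give distinct solutions of it, in which all of $V\setminus B$ is still critical. By induction,
$$\Pr[X_v=X_z\oplus w_v\text{ for all }v\in B]\le\beta^{-|B|}.$$

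If $z\notin T$, the event in (3) is a union of two such events with $B=T$. If $z\in T$, it is one such event with $B=T\setminus\{z\}$, and $\beta\le2$. So the instance is spread. Now (2) and Lemmas 4.2–4.4 give
$$\log|S|=1+\sum_{i\in V}\int_0^1\mathbb E_R\,H(X_i\mid X_R,X_z)\,dp\le1+\sum_{i\in V}(1-J_i)\le1+n\log\beta .\tag{5}$$
This completes the induction. Adding an unused variable $z$ to $F$ gives $|S|=2\,\mathrm{iso}(F)$, which proves the second claim.

If $\mathrm{iso}(F)=\beta^n$, then (5) is tight, so every $i$ is in the equality case of Lemma 4.3. Any two variables in $Q_i$ are dependent. Hence the unused variable $z$ is not in $Q_i$, and $j\in Q_i$ implies $Q_j=Q_i$. So the sets $Q_i$ partition $V$. The isolated solutions lie in the product of the corresponding six-element sets, and they fill it by counting. The converse is immediate, and the proof of Lemma 3.1 supplies the instances. ∎

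## 5 Isolated Solutions for Odd $k$

Let $k\ge3$ be odd, and let $F$ be a $k$-instance on $n\ge k$ variables. Let $S\neq\emptyset$ now be its set of isolated solutions, and let $X$ be uniform on $S$. We may assume that every clause has exactly $k$ literals, since a shorter clause $C$ is equivalent to the two clauses $C\cup\{v\}$ and $C\cup\{\bar v\}$.

For a set $B$ of $k$ variables, let $Z_B\subseteq\{0,1\}^B$ be the set of patterns forbidden by the clauses on $B$. It is closed under complement.

For $x\in S$, call $B$ a *critical set* of $(x,i)$ if $(x^i)_B\in Z_B$. In that case $i\in B$, and every solution that agrees with $x$ on $B\setminus\{i\}$ also agrees with $x$ at $i$. Fix one critical set $C(x,i)$ for each pair, and call $(x,i)$ *simple* if it has no other. Define
$$b(x,i)=\#\{j\in C(x,i)\setminus\{i\}:(x,j)\text{ has a critical set other than }C(x,i)\}.$$
For disjoint parity blocks, every pair would be simple and $b$ would vanish.

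For a set $A\ni i$ of unrevealed variables, put
$$r(x,A,i)=\Pr[X_i\ne x_i\mid X\text{ agrees with }x\text{ outside }A],\qquad\varphi(x,A,i)=1-h(r(x,A,i)).$$
Let $U$ be a $q$-random set of variables, and define
$$\gamma(x,i)=\mathbb E_U\big[\varphi(x,U\cup\{i\},i);\ U\cap C(x,i)\not\subseteq\{i\}\big],\qquad\Gamma(q)=\sum_i\mathbb E\,\gamma(X,i).$$
The event $U\cap C(x,i)\subseteq\{i\}$ has probability $(1-q)^{k-1}$, and on it $\varphi=1$. So (2) with $q=1-p$ becomes
$$n-\log|S|=\frac nk+\int_0^1\Gamma(q)\,dq .\tag{6}$$

From now on fix $0<q\le1/(4k)$ and write $\Gamma=\Gamma(q)$. Then $U$ avoids any given set of at most $3k$ variables with probability at least $1/4$.

### 5.1 The Cost of Deviating from Blocks

**Lemma 5.1.** *If $(x,i)$ is not simple, then $\gamma(x,i)\ge q/4$. For every $(x,i)$, we have $\gamma(x,i)\ge q^2b(x,i)/400$.*

*Proof.* Write $C=C(x,i)$ and $U'=U\cup\{i\}$. If $C'$ is another critical set of $(x,i)$, pick $j\in C\setminus C'$. With probability at least $q/4$ we have $U'\cap(C\cup C')=\{i,j\}$. Then $C'$ determines $X_i$, so $\varphi=1$. This proves the first claim.

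For each $j$ counted by $b(x,i)$, choose a critical set $C_j\ne C$ of $(x,j)$. Suppose that $i\notin C_j$ for some $j$. When $U'\cap(C\cup C_j)=\{i,j\}$, the set $C_j$ determines $X_j$, and then $C$ determines $X_i$. So $\gamma(x,i)\ge q/4\ge q^2b(x,i)$.

Otherwise, for each such $j$ choose $l=l(j)\in C\setminus C_j$. Then $l\notin\{i,j\}$. Let $W$ be any set disjoint from $C\cup C_j\cup C(x,l)$, and consider the members of $S$ that agree with $x$ outside $W\cup\{i,j,l\}$. For $T\subseteq\{i,j,l\}$, let $N_T$ count those that differ from $x$ on $\{i,j,l\}$ exactly in $T$.

A member that agrees with $x$ at $i$ also agrees at $j$, because of $C_j$. It then agrees at $l$, because of $C(x,l)$. Also $N_{\{i\}}=0$, because of $C$. So at the three sets
$$W\cup\{i,j\},\qquad W\cup\{i,l\},\qquad W\cup\{i,j,l\}$$
the odds $r/(1-r)$ are, respectively, $N_{\{i,j\}}/N_\emptyset$, $N_{\{i,l\}}/N_\emptyset$, and at least the sum of these two. They cannot all lie strictly between $1/\sqrt2$ and $\sqrt2$. Hence the three values of $\varphi(x,\cdot,i)$ sum to at least $1-h(\sqrt2-1)>1/50$.

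Multiply this inequality by $\Pr[U'=W\cup\{i,j,l\}]$ and sum over $j$ and $W$. The total is at least $q^2b(x,i)/200$.

In this sum, a set $A$ with $|A\cap C|=3$ occurs at most twice, each time with weight $\Pr[U'=A]$. A set $A$ with $|A\cap C|=2$ occurs at most once for each $j$, with weight $\frac q{1-q}\Pr[U'=A]\le\frac1k\Pr[U'=A]$. So the total is at most $2\gamma(x,i)$. ∎

### 5.2 Odd Blocks Must Deviate

An *arc* is an ordered pair $(w,y)$ of neighbors in $\{0,1\}^k$. Two distinct arcs are *adjacent* if they have the same tail or the same head. The next lemma is the only place where the parity of $k$ matters.

**Lemma 5.2.** *Let $k\ge3$ be odd and let $Z\subseteq\{0,1\}^k$ be closed under complement. Let $m\ge0$ be a function on arcs that vanishes on $(w,y)$ unless $w\notin Z$ and $y\in Z$. Then*
$$\sum_em(e)\le\sum_{\{e,e'\}\text{ adjacent}}|m(e)-m(e')| .$$

*Proof.* Treat the arcs with even tails and those with odd tails separately. Each class is a copy of the line graph of the cube, with $k2^{k-1}$ vertices.

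Since $k$ is odd, $Z$ has equally many even and odd points, say $\zeta$ of each. So in each class the support of $m$ has size at most $k\min(\zeta,2^{k-1}-\zeta)$, which is at most half of the class.

The adjacency eigenvalues of the line graph of a $k$-regular graph are $-2$ and the numbers $\lambda+k-2$, for eigenvalues $\lambda$ of the graph. For the cube the two largest are $2k-2$ and $2k-4$, so the spectral gap is $2$. By the spectral bound on cuts, a set $E$ containing a fraction $\theta\le1/2$ of the class has at least $2(1-\theta)|E|\ge|E|$ boundary edges. Apply this to the level sets $\{m>t\}$ and integrate over $t>0$. ∎

Let $\nu$ be the expected number of $i$ for which $(X,i)$ is not simple, and let $\Delta=\sum_i\mathbb E\,b(X,i)$.

**Lemma 5.3.** $\ n-\nu\le9\Delta+8\nu/q+4\sqrt{n\Gamma}/q$.

*Proof.* For each $k$-set $B$, apply Lemma 5.2 to $Z_B$ and
$$m_B(w,w^i)=\Pr[X_B=w\text{, and }(X,i)\text{ is simple with critical set }B].$$
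Summed over $B$, the left sides equal $n-\nu$. We bound the right sides.

*Arcs with the same tail.* The difference $|m_B(w,w^i)-m_B(w,w^j)|$ is at most the probability that $X_B=w$ and exactly one of $(X,i)$, $(X,j)$ is simple with critical set $B$. These terms sum to at most $\Delta$.

*Arcs with the same head.* Take $U$ independent of $X$, and let $X'$ be uniform among the members of $S$ that agree with $X$ outside $U$. Given $U$, the pair $(X,X')$ is exchangeable.

Fix $B$, a head $y\in Z_B$, and distinct $i,j\in B$. Let $\mathcal A_i$ be the set of $x\in S$ with $x_B=y^i$ and $(x,i)$ simple, so that $m_B(y^i,y)=\Pr[X\in\mathcal A_i]$. Let $\Pr'$ and $\mathbb E'$ denote conditioning on $U\cap B=\{i,j\}$, an event of probability at least $q^2/4$. By exchangeability,
$$\rho=\Pr\nolimits'[X\in\mathcal A_i,\ X'\in\mathcal A_j]$$
is symmetric in $i$ and $j$.

Suppose that $X\in\mathcal A_i$ and $U\cap B=\{i,j\}$. Since $y$ is forbidden, $X'_i\ne X_i$ holds exactly when $X'_B=y^j$. Given $X$ and $U$, this has probability $r(X,U,i)$. Therefore
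$$|m_B(y^i,y)-2\rho|\le\mathbb E'\big[\,|1-2r(X,U,i)|+2\cdot\mathbf 1\{(X',j)\text{ not simple}\};\ X\in\mathcal A_i\big].$$

Let $\mathcal P$ be the set of ordered pairs $(i,j)$ of distinct variables such that $(X,i)$ is simple and $U\cap C(X,i)=\{i,j\}$. By the triangle inequality through $2\rho$, all terms with the same head sum to at most
$$\frac4{q^2}\,\mathbb E\sum_{(i,j)\in\mathcal P}\Big(|1-2r(X,U,i)|+2\cdot\mathbf 1\{(X',j)\text{ not simple}\}\Big).\tag{7}$$

We have $\mathbb E|\mathcal P|\le nkq^2$. By (1) and $\Pr[i\in U]=q$, we also have $\mathbb E\sum_{\mathcal P}(1-2r)^2\le2q\Gamma$. So Cauchy–Schwarz gives
$$\mathbb E\sum_{\mathcal P}|1-2r|\le\sqrt{2nkq^3\Gamma}\le q\sqrt{n\Gamma}.$$

It remains to count the pairs with $(X',j)$ not simple. The expected number of pairs in $\mathcal P$ for which $j$ is counted by $b(X,i)$ is at most $q^2\Delta$. Every other pair has $C(X,j)=C(X,i)$, so that $j\in U$ determines $i$. Given $U$, the point $X'$ is uniform on $S$. Hence in expectation at most $q\nu$ of these other pairs have $(X',j)$ not simple.

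Thus (7) is at most $4\sqrt{n\Gamma}/q+8\Delta+8\nu/q$. Adding the terms with the same tail proves the lemma. ∎

**Theorem 4 (Result on Odd $k$).** *For every odd $k\ge3$, every $k$-instance $F$ on $n$ variables has*
$$\mathrm{iso}(F)\le2^{\,n-n/k-10^{-6}n/k^3}.$$
*Consequently, for $k\ge2$, we have $\sigma_k>1/k$ if and only if $k$ is odd.*

*Proof.* If $1\le n<k$, then $\mathrm{iso}(F)\le2^{n-1}\le2^{n-n/(k-1)}$, which suffices.

Otherwise Lemma 5.1 gives $\nu\le4\Gamma/q$ and $\Delta\le400\Gamma/q^2$. Put $t=\sqrt{\Gamma/n}\,/q$. Substituting into Lemma 5.3 gives $1\le3633t^2+4t$, so $t>1/64$. Hence $\Gamma(q)\ge nq^2/4096$ for all $0<q\le1/(4k)$. Since $\Gamma\ge0$ everywhere, the integral in (6) is at least
$$\frac n{3\cdot4096\cdot(4k)^3}>\frac{10^{-6}n}{k^3}.$$
The last claim now follows from Lemma 3.1. ∎

For odd $k\ge5$, we have only placed $\sigma_k-1/k$ between orders $k^{-3}$ and $k^{-2}$. We conjecture that the Hamming blocks are optimal for every $k=2^r-1\ge3$. Theorem 3 proves the case $r=2$.

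## Appendix A: Two Consequences of Theorem 3

Parity is a disjunction of $O(2^{n/3})=O(1.260^n)$ $3$-CNFs. With NAE clauses the base rises to $(8/3)^{1/4}>1.277$.

**Corollary A.1.** *Let $4\mid n$. The least number of $3$-instances whose solution sets have as their union the even-weight words of length $n$ lies between $\frac12(8/3)^{n/4}$ and $n(8/3)^{n/4}$.*

*Proof.* All solutions of such an instance are isolated, so at least $2^{n-1}/6^{n/4}$ instances are needed.

Conversely, take $n/4$ Hamming blocks and negate a uniformly random even-sized set of variables. Only even words are solutions, and each one is a solution with probability $2(3/8)^{n/4}$. So $\lfloor n(8/3)^{n/4}\rfloor$ independent copies miss a given even word with probability at most $e^{-n}$. A union bound finishes the proof. ∎

Listing the isolated satisfying assignments of a $3$-CNF takes time $\Omega(2^{2n/3})$ in the worst case, because of the output size. The hypothesis of the next corollary is the result announced in [Cla26]. It is used nowhere else in this paper.

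**Corollary A.2.** *Suppose that $3$-SAT can be solved in time $2^{o(n)}$. Then for every $\varepsilon>0$, the isolated solutions of a $3$-instance can be listed in time $O(6^{n/4}2^{\varepsilon n})$. The base $6^{1/4}$ is optimal.*

*Proof.* Write the instance as a $3$-CNF $F$ closed under conjugation, and let $\delta=\varepsilon/3$. The Sparsification Lemma [IPZ01] writes $F$, in time $2^{\delta n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\delta n}$ $3$-CNFs $F_t$ with $O_\delta(n)$ clauses each. Its construction uses only subclauses of clauses of $F$.

Every three-literal clause of $F_t$ belongs to $F$, and $F_t$ implies $F$. So these clauses may be read as NAE clauses without changing the solutions of $F_t$. A shorter disjunction $C$ is the NAE clause $C\cup\{z\}$ with $z=0$. By the pointed form of Theorem 3, $F_t$ has at most $6^{n/4}$ isolated satisfying assignments.

Being an isolated satisfying assignment of $F_t$ is checked by a circuit of size $O_\delta(n)$. So whether a partial assignment extends to one is a $3$-SAT question on $O_\delta(n)$ variables. Backtracking lists these assignments in time $2^{o(n)}$ each.

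Every isolated solution of $F$ is isolated in each $F_t$ that it satisfies. Output an assignment found for $F_t$ if it is isolated in $F$ and satisfies no earlier formula of the disjunction. The total time is $6^{n/4}2^{2\delta n+o(n)}$. Optimality follows from the output size of the Hamming blocks. ∎
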